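# A Square-Root Law for Attaining the Oracle Error in Graphical Record Linkage with Known Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The performance bounds of Steorts, Barnes and Neiswanger concern an oracle that is told the true values of all latent entities. We determine, up to a logarithm, how many records per entity are needed in the worst case to match that oracle when the entities are unknown. Records have $p$ fields, distorted independently by known transition matrices whose entries are bounded below and whose inverses are bounded. Under the uniform prior on the linkage structure, $O(\sqrt p\,\ln p)$ records per entity suffice to come within any fixed $\varepsilon$ of the oracle error. This holds for every number of entities and every population, with no separation condition and no model for the entities. With a growing number of records per entity that is $o(\sqrt p)$, there are populations on which the oracle links almost every record and any given procedure links almost none. If entities differ in at least a small fixed fraction of their fields, the logarithm disappears and $\sqrt p$ is the exact order. A version of the upper bound holds for arbitrary linkage structures, including Kolchin partitions. The results are information-theoretic, and our procedure is not computationally efficient.

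## 1 Introduction

Graphical record linkage treats each record as a distorted copy of a latent entity and clusters the records that share an entity [2, 3]. Steorts, Barnes and Neiswanger [1] asked how well the entities $Y$ and the linkage structure $\Lambda$ can be recovered from the records. They used Fano's inequality to bound the misclassification probability from below. Their bound is conditional on $Y$, and their simulations hold $Y$ fixed. Both therefore describe an oracle that already has a clean list of the population.

A user has no such list. Nor can the user count on a model for it, since real populations contain dependent fields, households and twins. Whether the oracle error says anything about what this user can achieve is the question we study.

Let there be $N$ entities, $p$ fields, and on average $k$ records per entity. For a known distortion process that is regular in the sense of section 2.2, we prove the following.

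1. If $k\gg\sqrt p\,\ln p$, a single procedure asymptotically attains the oracle error on every population. The requirement does not involve $N$.
2. If $1\ll k\ll\sqrt p$, the worst-case gap between the oracle and any procedure tends to 100% of the records.
3. If entities differ in at least a small fixed fraction of their fields and $k\to\infty$, the worst-case gap vanishes exactly when $k/\sqrt p\to\infty$.

Statements 2 and 3 take the same distortion matrix in every field. The hard populations have $p\asymp\ln N$. The critical cluster size is then of order $\sqrt{\ln N}$, well inside the microclustering regime.

The square root has a simple explanation. Describing an entity takes order $p$ nats. In a crowded population, a correctly classified record may favor its own entity over the rest by only order $\sqrt p$ nats. Order $\sqrt p$ such records are needed to pay for the description. The main work is to show that no population is substantially worse, even when many of its entities cannot be recovered at all.

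### 1.1 Prior work

Johndrow, Lum and Dunson [4] showed that microclustering can fail even with known parameters. The survey [5] calls for more theory on how the number of fields affects feasibility. Sharp thresholds are known for aligning two databases [6] and several databases [7, 8]. Those results draw the entities independently from a Gaussian or product law.

The closest work we know is that of Romanov, Bendory and Ordentlich [9]. They study Gaussian mixtures with centers drawn uniformly from a sphere, and show that learning is as easy as with labels precisely when the centers form a code of rate below capacity. They suggest that decoding error, rather than minimum distance, may govern learning for general centers. Theorem 1 proves a statement of this kind for arbitrary centers in the discrete setting, and Theorem 2 identifies its sample cost.

Guarantees for clustering or learning with arbitrary centers usually assume a minimum separation [10, 11]. Noisy population recovery [12, 13, 14] needs no separation, but its guarantees use a number of records per entity that grows as a power of $N$. To our knowledge, no earlier result attains the oracle error on all populations with a number of records per entity that is sublinear in $p$.

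Our proofs borrow several tools:

- stable lotteries from committee selection [15];
- progressive mixtures [16];
- selection by pairwise challenges, in the spirit of [17];
- inversion of the noise on a few coordinates, combined with a filter [12, 13, 14].

The lower bound uses a soft-covering estimate, in the tradition of [18], to limit the information carried by one record. A related limit is used in [9].

Section 2 gives the models. Section 3 states the bounds and proves the lower bound. Section 4 treats general linkage structures. Sections 5 and 6 discuss the results and open problems. The upper bounds are derived in the appendices.

## 2 Bayesian Record Linkage

### 2.1 Categorical and String Models

Field $\ell$ takes values in a finite set $\mathcal S_\ell$ with at least two elements, and $\mathcal S=\prod_{\ell=1}^p\mathcal S_\ell$. A *population* is any tuple $Y=(y_1,\dots,y_N)\in\mathcal S^N$. We pool the databases into $n$ records, and record $i$ belongs to entity $\Lambda_i\in\{1,\dots,N\}$. Given $Y$ and $\Lambda$, the records are independent and $X_i\sim W_{y_{\Lambda_i}}$, where
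$$W_y(x)=\prod_{\ell=1}^p W_\ell(x_\ell\mid y_\ell).$$
We write $W_y\{\cdot\}$ for probability and $W_y[\cdot]$ for expectation under this law.

In the categorical model [2],
$$W_\ell(x\mid y)=(1-\beta_\ell)\mathbf 1\{x=y\}+\beta_\ell\theta_{\ell x}.$$
The string model [3] replaces $\theta_{\ell x}$ by a probability proportional to $\alpha_\ell(x)e^{-c\,\mathrm{dist}(x,y)}$. As in the bounds of [1], the distortion parameters are fixed and known.

Let $d_H$ denote Hamming distance. A population is *$\delta$-separated* if $d_H(y_j,y_{j'})\ge\delta p$ whenever $j\ne j'$. The case $\delta=0$ imposes no restriction.

### 2.2 Regular Distortion

The distortion is *$b$-regular* if every matrix $W_\ell$ has entries at least $b$ and has an inverse with entries at most $1/b$ in absolute value. The categorical model is $b$-regular with $b=\min_{\ell,x}\min\{\beta_\ell\theta_{\ell x},\,1-\beta_\ell\}$, provided this is positive. The string model is regular for some $b>0$ whenever $0<\beta_\ell<1/2$ for all $\ell$, by diagonal dominance.

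Regularity gives $|\mathcal S_\ell|\le1/b$. It also gives functions $h_{\ell,v}$ with
$$\sum_xW_\ell(x\mid y)h_{\ell,v}(x)=\mathbf 1\{y=v\},\qquad |h_{\ell,v}|\le 1/b. \tag{1}$$
Hence distinct rows $P,P'$ of $W_\ell$ satisfy $\|P-P'\|_1\ge b$. Put $\gamma=b^2/8$. Since $\|P-P'\|_1^2\le4\{1-(\sum\sqrt{PP'})^2\}$, we obtain the first inequality below, and Jensen's inequality gives the second:
$$\sum_x\sqrt{P(x)P'(x)}\le e^{-\gamma},\qquad D_{\rm KL}(P\,\|\,P')\ge2\gamma. \tag{2}$$

## 3 Performance Bounds of Record Linkage

In this section the $\Lambda_i$ are independent and uniform, and $n=kN$. A *procedure* is a possibly randomized map from the records to an estimate $\hat\Lambda\in\{1,\dots,N\}^n$. It may use $N$ and the $W_\ell$, but not $Y$. Since labels are arbitrary, its accuracy is
$$\mathrm{acc}=\frac1n\max_{\varsigma}\#\{i:\varsigma(\hat\Lambda_i)=\Lambda_i\},$$
where $\varsigma$ ranges over permutations. The *oracle accuracy* is
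$$A(Y)=\frac1N\sum_{x\in\mathcal S}\max_jW_{y_j}(x).$$
Thus $1-A(Y)$ is the minimum probability of misclassifying a record when $Y$ is known, the quantity studied in [1].

**Proposition 1.** *Every procedure, even one that is given $Y$, satisfies $E[\mathrm{acc}]\le A(Y)+k^{-1/2}$.*

*Proof.* Given the records, the labels are independent with posterior laws $\nu(\cdot\mid X_i)$. Fix an estimated cluster $\mathcal C$ and count its records from each entity. These counts have conditional means at most $\sum_{i\in\mathcal C}\max_j\nu(j\mid X_i)$, and their variances sum to at most $|\mathcal C|$. The expected largest count therefore exceeds that bound by at most $\sqrt{|\mathcal C|}$. Summing over at most $N$ clusters and taking expectations gives $nA(Y)+\sqrt{Nn}$. ∎

### 3.1 Attaining the Oracle Error

**Theorem 1.** *Assume known $b$-regular distortion, and let $\varepsilon,\delta\in(0,1)$. There are constants $C=C(b,\varepsilon)$ and $C'=C'(b,\varepsilon,\delta)$ such that the following hold for all $p$ and $N$.*

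*i) If $k\ge C\sqrt p\,\ln(ep)$, there is a procedure with*
$$E[\mathrm{acc}]\ge A(Y)-\varepsilon\qquad\text{for every }Y\in\mathcal S^N.$$

*ii) If $k\ge C'\sqrt p$, there is a procedure with the same guarantee for every $\delta$-separated $Y$.*

**Remark 1.** The procedure in (i) labels each record by a point of $\mathcal S$, and the proof credits a record only when that point is exactly its latent value. So the procedure also removes all distortion from an expected fraction at least $A(Y)-\varepsilon$ of the records.

The procedure has three steps. It first computes a rough estimate of the record density. The records then elect a list of $O(N)$ points, which lie near most of the entities that the oracle can link. Finally, candidate populations near this list are compared by an estimate of their accuracy that needs no labels. The proof is in Appendices A and B.

### 3.2 The Square Root Is Necessary

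Define the worst-case gap
$$\mathcal R_\delta(p,k)=\sup_N\ \inf_{\text{procedures}}\ \sup_{Y\ \delta\text{-separated}}\big(A(Y)-E[\mathrm{acc}]\big),$$
where $N$ ranges over the sizes for which a $\delta$-separated population exists.

**Theorem 2.** *Let every field have the same fixed regular matrix $W$. There is $\delta_0>0$, depending only on $W$, such that the following holds for $0\le\delta\le\delta_0$. Suppose $p\to\infty$, $k\to\infty$ and $k/\sqrt p\to\lambda<\infty$. Then $\liminf\mathcal R_\delta(p,k)>0$. If $\lambda=0$, then $\mathcal R_\delta(p,k)\to1$.*

Together with Proposition 1 and Theorem 1(ii), this gives an exact criterion.

**Corollary 1.** *For such $W$, for $0<\delta\le\delta_0$, and as $p,k\to\infty$, we have $\mathcal R_\delta(p,k)\to0$ if and only if $k/\sqrt p\to\infty$.*

*Proof of Theorem 2.* Let $M$ be the alphabet size. Let $I_1$ and $I_2$ be the mutual informations between a uniform symbol and, respectively, one and two independently distorted copies of it. The rows of $W$ are positive and distinct, so $0<I_1<I_2\le\ln M$. Put $\zeta=(I_2-I_1)/4$, and choose $\delta_0\in(0,1)$ with $(eM/\delta_0)^{\delta_0}\le e^\zeta$.

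Let $P(x)$ and $P_2(x,x')$ be the averages of $W_y(x)$ and $W_y(x)W_y(x')$ over uniform $y\in\mathcal S$. Set $\iota(x,y)=\ln\{W_y(x)/P(x)\}$. For uniform $y$ and $X\sim W_y$, the variable $\iota=\iota(X,y)$ is a sum of $p$ bounded i.i.d. terms with mean $I_1$. Their variance $\sigma^2$ is positive, again because the rows are positive and distinct.

*The population.* Fix $t\in\mathbb R$ and let $N=\lceil\exp(pI_1-t\sqrt p)\rceil$. For large $p$, any $N$ Hamming balls of radius $\delta_0p$ cover at most $e^{p(I_1+2\zeta)}\le M^p/2$ points. So $\delta_0$-separated populations exist, and we draw $Y$ uniformly from them. Each entity is marginally uniform, by symmetry. Its conditional law given all the others is at most twice the uniform law.

*The oracle.* By Markov's inequality, the probability that some wrong entity has $\iota(X,y_j)\ge\ln N+p^{1/4}$ is at most $2e^{-p^{1/4}}$. Applying the central limit theorem to the true entity gives
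$$\liminf E[A(Y)]\ge\Phi(t/\sigma), \tag{3}$$
where $\Phi$ is the standard normal distribution function.

*The information in the records.* Let $\mathbb P$ be the joint law of $Y$, the records and $\hat\Lambda$. Let $\mathbb P_0$ be the law in which $Y$ is as before, the records are i.i.d. from $P$ independently of $Y$, and the same procedure is applied. Jensen's inequality over the wrong entities gives
$$D_{\rm KL}(\mathbb P\|\mathbb P_0)=nE\ln\Big(\frac1N\sum_je^{\iota(X,y_j)}\Big)\le nE\ln\Big(2+\frac{e^\iota}N\Big)= n\sqrt p\,\{E(\sigma\xi+t)_++o(1)\}, \tag{4}$$
where $\xi$ is standard normal. The last step uses the central limit theorem and bounded second moments.

*Linking requires more information.* Call a pair of distinct records *declared* if both lie in the same estimated cluster and that cluster has at most $pk$ records. For large $p$, there are at most $npk\le e^{p(I_1+2\zeta)}$ declared pairs. Call entity $j$ *hit* if some declared pair $(x,x')$ satisfies
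$$W_{y_j}(x)W_{y_j}(x')\ge e^{p(I_1+3\zeta)}P_2(x,x'). \tag{5}$$
Let $J$ be the number of hit entities.

Under $\mathbb P_0$, condition on the records, on $\hat\Lambda$ and on all entities but $j$. Markov's inequality and a union bound show that $j$ is hit with probability at most $2e^{-\zeta p}$. Successive conditioning then gives $E_0e^{\zeta pJ}\le3^N$. By the variational formula for KL divergence and (4),
$$\frac{E[J]}N\le\frac{D_{\rm KL}(\mathbb P\|\mathbb P_0)+N\ln3}{\zeta pN}\le\frac\lambda\zeta E(\sigma\xi+t)_++o(1). \tag{6}$$

Since $I_1+3\zeta<I_2$, Hoeffding's inequality shows that an entity owns a pair of records violating (5) with probability at most $k^2e^{-\Omega(p)}=o(1)$. At most $N/p$ entities are matched to clusters with more than $pk$ records. An entity that is of neither kind and is not hit has at most one correctly linked record.

Every entity has at most $k+|n_j-k|$ correctly linked records, where $n_j$ is its number of records and $E|n_j-k|\le\sqrt k$. Hence $E[\mathrm{acc}]\le E[J]/N+o(1)$, uniformly over procedures. With (3) and (6),
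$$\liminf\mathcal R_\delta(p,k)\ge\Phi(t/\sigma)-\frac\lambda\zeta E(\sigma\xi+t)_+.$$
If $\lambda=0$, let $t\to\infty$. For any finite $\lambda$, the right side is positive for sufficiently negative $t$, because $E(\sigma\xi+t)_+/\Phi(t/\sigma)\to0$ as $t\to-\infty$. ∎

## 4 Kolchin Partition Models

Microclustering models replace the uniform prior on $\Lambda$ by Kolchin partition priors [19]. Our upper bound holds for each fixed $\Lambda$, so it can be averaged over any such prior with at most $N$ clusters.

Let $\pi_j$ be the fraction of records that belong to entity $j$, and put
$$A(Y,\pi)=\sum_x\max_j\pi_jW_{y_j}(x).$$
This is the accuracy of the best rule that classifies a record from its contents, knowing the entities and their cluster sizes.

**Theorem 3.** *Assume known $b$-regular distortion, and let $H\ge1$ and $\varepsilon\in(0,1)$. If $n/N\ge C(b,\varepsilon,H)\sqrt p\,\ln(ep)$, there is a procedure such that, for every population of distinct entities and every fixed $\Lambda\in\{1,\dots,N\}^n$,*
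$$E[\mathrm{acc}]\ge A(Y,\pi)-\sum_j\Big(\pi_j-\frac HN\Big)_+-\varepsilon.$$
*For $\delta$-separated populations with $\delta>0$, it suffices that $n/N\ge C'(b,\varepsilon,H,\delta)\sqrt p$.*

The procedure knows neither the cluster sizes nor their prior. The middle term vanishes if no cluster has more than $Hn/N$ records. The proof is in Appendix B.

## 5 Discussion of Results

Once $k\gg\sqrt p\,\ln p$, Proposition 1 and Theorem 1 identify the best attainable error as $1-A(Y)+o(1)$ on every population. In that range, any bound computed with $Y$ held fixed transfers to the problem with $Y$ unknown. When $1\ll k\ll\sqrt p$, Theorem 2 shows that such a calculation can predict almost perfect linkage although almost none is possible.

The results have four limitations.

- The distortion is known and is the same in all databases.
- The constants depend on $b$, and hence on the alphabet sizes. Our value of $C$ is doubly exponential in a power of $1/\varepsilon$, so the theorems give orders of growth rather than usable sample sizes.
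- The procedure uses exhaustive search. We make no claim about the Gibbs samplers of [2, 3].
- The lower bound is a worst case over $N$ and $Y$. Particular populations can need far fewer records.

## 6 Future Directions

We do not know whether the factor $\ln p$ is needed for unrestricted populations, and we expect that it is not. It would also be useful to have constants that do not depend on the alphabet sizes, since names and addresses take many values. Finally, it remains open whether the posterior of [2], or any efficient algorithm, attains the oracle error on all populations with about $\sqrt p$ records per entity.

## A Two Lemmas

Fix $0<\varepsilon\le1/4$ and $H\ge1$. A *dictionary* is a function $\omega:\mathcal S\to\{0,1,\dots,\lceil H/\varepsilon\rceil\}$ whose support has at most $N$ points. Let $\psi_\omega(x)$ be the support point $u$ that maximizes $\omega(u)W_u(x)$, with ties broken by a fixed order on $\mathcal S$.

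We apply this rule to a slightly perturbed record. Put
$$\Delta=\varepsilon\sqrt{b/p}.$$
Let $\mathcal E$ contain each field independently with probability $\Delta$. Form $\tilde x$ from $x$ by replacing the fields in $\mathcal E$ with independent uniform values. Define
$$\rho_\omega(u\mid x)=\Pr\{\psi_\omega(\tilde x)=u\},\qquad r_\omega(u\mid x)=\rho_\omega(u\mid x)\,\mathbf 1\{\rho_\omega(u\mid x)\ge\varepsilon\}.$$
Both are zero for the empty dictionary.

If $X\sim W_y$, each field of $\tilde X$ has $\chi^2$ divergence at most $\Delta^2/b$ from the same field of $X$. By Pinsker's inequality,
$$\mathrm{TV}(\text{law of }\tilde X,\ W_y)\le\varepsilon. \tag{7}$$

The first lemma says that a decision which survives the perturbation is seldom contested by a distant point.

**Lemma 1.** *There is $c_0=c_0(b)\in(0,\gamma]$ such that, for every dictionary $\omega$, every $z\in\mathcal S$, and every $d$ with $e^{-c_0\Delta d}\le\varepsilon/2$,*
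$$\sum_{u:\,d_H(u,z)\ge d}W_z\big\{\rho_\omega(u\mid\cdot)\ge\varepsilon,\ W_u\ge e^{-\gamma d_H(u,z)}W_z\big\}\le\frac2\varepsilon e^{-c_0\Delta d}, \tag{8}$$
$$\sum_{u:\,d_H(u,z)\ge d}W_u\big\{\rho_\omega(u\mid\cdot)\ge\varepsilon,\ W_z\ge W_u\big\}\le\frac3\varepsilon e^{-c_0\Delta d}. \tag{9}$$

*Proof.* For $u_\ell\ne z_\ell$, put
$$g_\ell(u,x)=\frac12\ln\frac{W_\ell(x_\ell\mid u_\ell)}{W_\ell(x_\ell\mid z_\ell)}+\gamma,$$
and put $g_\ell=0$ otherwise. Let $g_{\mathcal E}=\sum_{\ell\in\mathcal E}g_\ell$. Then $|g_\ell|\le g_0:=\frac12\ln(1/b)+\gamma$, and $W_z[e^{g_\ell}]\le1$ by (2).

Let $X\sim W_z$. Given $\mathcal E$, the fields of $X$ in $\mathcal E$ are independent of $\tilde X$. Therefore
$$\sum_uE\big[\mathbf 1\{\psi_\omega(\tilde X)=u\}\,e^{g_{\mathcal E}(u,X)}\big]\le1. \tag{10}$$

Now fix a pair $(u,x)$ counted in (8), and let $D=d_H(u,z)$. Then $\sum_\ell g_\ell\ge\gamma D/2$. For $0<a\le1/g_0$, averaging over $\mathcal E$ gives
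$$Ee^{-ag_{\mathcal E}}\le\exp\Big\{\Delta\sum_\ell(e^{-ag_\ell}-1)\Big\}\le\exp\{-\Delta D(a\gamma/2-a^2g_0^2)\}.$$
Take $a=\gamma/(8g_0^2)$ and $c_0=\min\{\gamma/4,\ \gamma^2/(64g_0^2)\}$. Markov's inequality gives
$$\Pr\{g_{\mathcal E}\le\gamma\Delta D/4\}\le e^{-c_0\Delta D}\le\varepsilon/2.$$
Since $\rho_\omega(u\mid x)\ge\varepsilon$, this pair contributes at least $W_z(x)(\varepsilon/2)e^{c_0\Delta d}$ to (10). This proves (8).

For (9), the pairs with $W_u(x)\ge e^{-\gamma d_H(u,z)}W_z(x)$ are covered by (8), because $W_u(x)\le W_z(x)$. The other pairs have $W_u(x)\le e^{-\gamma d}W_z(x)$. For each $x$, at most $1/\varepsilon$ points $u$ have $\rho_\omega(u\mid x)\ge\varepsilon$, so these pairs contribute at most $e^{-\gamma d}/\varepsilon$. ∎

The second lemma says that a bounded number of well-chosen fields distinguishes a proposed value from nearly all of its rivals.

Fix $u\in\mathcal S$ and a finite list $z_1,z_2,\dots$ of points different from $u$, with repetitions allowed. Let $D_i$ be the set of fields in which $z_i$ differs from $u$, and let $L_i(x)=W_{z_i}(x)/W_u(x)$. Define a law $a(\cdot\mid x)$ on fields by choosing $i$ with probability proportional to $L_i(x)$ and then choosing a uniform field in $D_i$.

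**Lemma 2.** *For $B\ge1$, there is an integer $s=s(b,B,\varepsilon)$, independent of $p$, $u$ and the list, such that*
$$\sum_iW_{z_i}\Big[\mathbf 1\Big\{\sum_jL_j\le B\Big\}\big(1-a(D_i\mid\cdot)\big)^s\Big]\le\varepsilon.$$

*Proof.* Order the list so that $|D_i|$ is nondecreasing. Put
$$V_i=\sum_{j\le i}L_j,\qquad V_{i\ell}=\sum_{j\le i:\ \ell\in D_j}L_j,\qquad o_i=\frac1{|D_i|}\sum_{\ell\in D_i}V_{i\ell}.$$
Then $o_i\ge L_i$. Where $\sum_jL_j\le B$, the ordering gives
$$a(D_i\mid x)\ge\frac1B\sum_{j\le i}L_j\frac{|D_i\cap D_j|}{|D_j|}\ge\frac{o_i}B. \tag{11}$$
We show that little mass has small $o_i$.

Fix $R\ge1$. Let $\phi(v)$ and $\chi(v)$ be $2-v/B$ and $R^{-1}\ln(1/v)$ respectively, each clipped to $[0,1]$. Set $f_i=\phi(V_i)\chi(o_i)$. Let $X\sim W_{z_i}$, and let $X^\ell$ be $X$ with field $\ell$ independently resampled.

Write $\ln L_i(x)=\sum_{\ell\in D_i}\lambda_\ell(x_\ell)$. Here $|\lambda_\ell|\le\ln(1/b)$, and $E\lambda_\ell(X_\ell)\ge2\gamma$ by (2). Wherever $f_i>0$ we have $L_i\le o_i<1$, so $\ln L_i<0$. Consequently
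$$
\begin{aligned}
2\gamma|D_i|\,Ef_i&\le E[f_i]\,E[\ln L_i]-E[f_i\ln L_i]\\
&=\sum_{\ell\in D_i}E\big[(f_i(X^\ell)-f_i(X))\lambda_\ell(X_\ell)\big]\\
&\le2\ln(1/b)\sum_{\ell\in D_i}E\big(f_i(X)-f_i(X^\ell)\big)_+ .
\end{aligned}\tag{12}
$$
The last step uses the exchangeability of $X$ and $X^\ell$.

Changing field $\ell$ affects only those $L_j$ with $\ell\in D_j$, and multiplies each by a factor in $[b^2,b^{-2}]$. So it changes $V_i$ by at most $b^{-2}V_{i\ell}$ and $\ln o_i$ by at most $2\ln(1/b)$. With the right side evaluated at $X$,
$$\big(f_i(X)-f_i(X^\ell)\big)_+\le\mathbf 1\{V_i\le2B\}\Big(\frac{\chi(o_i)V_{i\ell}}{b^2B}+\frac{2\ln(1/b)}R\Big).$$
Average over $\ell\in D_i$ and use $v\chi(v)\le1/R$. Then (12) gives
$$W_{z_i}[f_i]\le\frac{C_b}R\,W_{z_i}\{V_i\le2B\},$$
where $C_b$ depends only on $b$. Because the $V_i$ are partial sums,
$$\sum_iW_{z_i}\{V_i\le2B\}=W_u\Big[\sum_iL_i\mathbf 1\{V_i\le2B\}\Big]\le2B.$$

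We have $f_i=1$ when $\sum_jL_j\le B$ and $o_i\le e^{-R}$. That part of the sum in the lemma is therefore at most $2BC_b/R$. By (11), the remaining part is at most $B\exp(-se^{-R}/B)$. Choose $R$, and then $s$, large enough. ∎

## B Derivation of Theorems 1 and 3

Fix $Y$ and $\Lambda$. Let $w(u)$ be the fraction of records whose latent value is $u$, and put
$$\bar w(u)=\min\{w(u),H/N\},\qquad \bar A=\sum_x\max_u\bar w(u)W_u(x),\qquad \mathrm{val}(\omega)=\sum_u\bar w(u)\,W_u[\rho_\omega(u\mid\cdot)].$$
We construct a dictionary $\hat\omega$ with $E\,\mathrm{val}(\hat\omega)\ge\bar A-17\varepsilon$. Constants in $O(\cdot)$ depend only on $b$, $\varepsilon$ and $H$.

Put the records in uniformly random order, and take the first three blocks of $m=\lfloor\varepsilon n\rfloor$ records. Until section B.5, we may assume that $m/N$ exceeds any required constant multiple of $\sqrt p\,\ln(ep)$. If $w^{(j)}$ is the distribution of latent values in block $j$, then
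$$E\|w^{(j)}-w\|_1\le\sum_u\sqrt{w(u)/m}\le\sqrt{N/m}\le\varepsilon. \tag{13}$$

The analysis uses the unknown dictionary $\omega^*=\lceil N\bar w/\varepsilon\rceil$. Relative to $\bar A$, rounding the weights loses at most $\varepsilon$. The perturbation loses at most $\varepsilon$ by (7), and replacing $\rho$ by $r$ loses at most $\varepsilon$. Thus
$$\sum_u\bar w(u)\,W_u[r_{\omega^*}(u\mid\cdot)]\ge\bar A-3\varepsilon. \tag{14}$$
Let $Z^*$ be the multiset with $\lceil Nw(u)\rceil$ copies of each $u$. It has at most $2N$ elements. Set $B=4H/\varepsilon$.

### B.1 A Rough Density Estimate

Consider a working model with $2N$ independent uniform entities and uniform labels. Let $Q_t$ be its posterior predictive law after the first $t$ records. The procedure sets $Q=Q_T$, where $T$ is uniform on $\{0,\dots,m-1\}$.

Pad $Z^*$ to exactly $2N$ points, and let $P^*$ be the average of their laws $W_z$. Then $\sum_uw(u)W_u\le2P^*$, and $W_y\le2NP^*$ whenever $w(y)>0$. The padded population has prior probability at least $b^{2Np}$, so
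$$\prod_{t<m}Q_t(X_{t+1})\ge b^{2Np}\prod_{t<m}P^*(X_{t+1}).$$
It follows that $E\ln(P^*/Q)(X_{T+1})\le2Np\ln(1/b)/m\le\sqrt p$.

Condition on the identities and contents of the first $t$ records. The latent value of the next record has a law that is at most $\frac43w$ and is within $\varepsilon$ of $w$ in total variation. In particular, that record has law at most $3P^*$, so $E(\ln(Q/P^*)(X_{T+1}))_+\le3$. Hence $E(\ln(P^*/Q)(X_{T+1}))_+\le4\sqrt p$.

Put $\tau=4\sqrt p/\varepsilon$. Markov's inequality and the total variation bound give
$$E\eta\le2\varepsilon,\qquad\text{where }\ \eta=\sum_yw(y)\,W_y\{W_y>2Ne^\tau Q\}.$$

Choose $q'=O(\sqrt p)$ so that $e^{\gamma q'}\ge2Be^\tau$ and $e^{-c_0\Delta q'}\le\varepsilon^2/2$. If $NQ\le BW_u$ and $W_y\le2Ne^\tau Q$, then $W_u\ge e^{-\gamma q'}W_y$. Applying (8) with $z=y$ shows that every dictionary $\omega$ satisfies
$$\sum_yw(y)\sum_{u:\,d_H(u,y)\ge q'}W_y\big[r_\omega(u\mid\cdot)\mathbf 1\{NQ\le BW_u\}\big]\le\varepsilon+\eta. \tag{15}$$

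### B.2 Electing a List

Let $K=\lceil N/\varepsilon\rceil$. For $\mathcal L\in\mathcal S^K$ and $z\in\mathcal S$, let $v(\mathcal L,z)$ count the records $x$ in block 2 with $W_z(x)>\max_{z'\in\mathcal L}W_{z'}(x)$.

If $z$ and the entries of $\mathcal L$ are i.i.d. from any law, each record is counted with probability at most $1/(K+1)$. By the minimax theorem, there is a law on lists, computable from block 2, under which $Ev(\mathcal L,z)\le m/(K+1)$ for every $z$. This is the stable lottery argument of [15]. The procedure draws $\mathcal L$ from this law.

Sum over $z$ in the support of $w$. In expectation, at most $\varepsilon m$ records of block 2 are strictly likelier under their latent value than under every entry of $\mathcal L$.

For the analysis, condition on the order of the records. For each value $u$, mark $m_u=\min\{mw^{(2)}(u),\lceil Hm/N\rceil\}$ of its records in block 2, without looking at their contents. A marked record $x$ with value $u$ is *good* if $\rho_{\omega^*}(u\mid x)\ge\varepsilon$. A point $z$ *captures* that record, at *range* $d_H(z,u)$, if it is good and $W_z(x)\ge W_u(x)$.

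Put
$$\kappa=\lceil\varepsilon m/K\rceil\ge\frac{\varepsilon^2m}{2N},\qquad q=\frac2{c_0\Delta}\ln\frac{12eH}{\varepsilon^3}=O(\sqrt p).$$
Fix $z$ and $d\ge q$. The number of records that $z$ captures at range at least $d$ is a sum of independent indicators. By (9), its mean is at most $(2Hm/N)f(d)$, where $f(d)=(3/\varepsilon)e^{-c_0\Delta d}$. A sum of independent indicators with mean $\mu$ reaches $\kappa$ with probability at most $\mu^\kappa/\kappa!$. Here that probability is at most
$$\big(4eHf(d)/\varepsilon^2\big)^\kappa\le e^{-c_0\Delta d\kappa/2}. \tag{16}$$

Call a value $u$ *exceptional* if some $z$ with $d_H(z,u)\ge q$ captures at least $\kappa$ records at range at least $d_H(z,u)$. At most $(p/b)^d$ points lie within distance $d$ of $u$. Hence
$$\Pr\{u\text{ is exceptional}\}\le\sum_{d\ge q}(p/b)^de^{-c_0\Delta d\kappa/2}\le\varepsilon, \tag{17}$$
because $\kappa$ is a large multiple of $\sqrt p\,\ln(ep)$.

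Every $z$ captures fewer than $\kappa$ records with non-exceptional values at range at least $q$. Otherwise, the one with the smallest range would have an exceptional value. So the whole list captures at most $K(\kappa-1)\le\varepsilon m$ such records.

Let $U=\{u:d_H(u,\mathcal L)<q\}$. A good record whose value is outside $U$ is either likelier under its value than under the whole list, or has an exceptional value, or is among the records just counted. The expected number of such good records is therefore at most $3\varepsilon m$.

The number of good records with value $u$ is binomial with parameters $m_u$ and $g(u)=W_u\{\rho_{\omega^*}(u\mid\cdot)\ge\varepsilon\}$. The expected absolute deviations of these counts sum to at most $\sqrt{Nm}\le\varepsilon m$. Also, $m_u/m\ge\bar w(u)-|w^{(2)}(u)-w(u)|$. With (13), we conclude that
$$E\sum_{u\notin U}\bar w(u)g(u)\le5\varepsilon. \tag{18}$$

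### B.3 Comparing Dictionaries without Labels

Let $U^+=\{z:d_H(z,\mathcal L)<q+q'\}$. A *candidate* is a dictionary supported in $U$. A *challenger* is a multiset $Z$ of at most $2N$ points of $U^+$. For a candidate $\omega$ and a challenger $Z$, put
$$G=NQ+\sum_{u\in\operatorname{supp}\omega}W_u+\sum_{z\in Z}W_z,\qquad\text{so that }\sum_xG(x)\le4N.$$

Take $s$ from Lemma 2. Given $u$ and $x$, draw $s$ independent fields from the law $a(\cdot\mid x)$ built from the members of $Z$ other than $u$. If there are none, draw the fields uniformly. Let $\Pi(S\mid u,x)$ be the probability that the set of drawn fields is $S$. For $u\in\operatorname{supp}\omega$, define
$$\varphi_{u,S}(x)=r_\omega(u\mid x)\,\mathbf 1\{G(x)\le BW_u(x)\}\,\Pi(S\mid u,x),\qquad t_u(y)=\sum_S\mathbf 1\{y_S=u_S\}\,W_y[\varphi_{u,S}].$$
Thus $t_u(y)$ is the probability that a record with latent value $y$ is assigned to $u$, passes the test on $G$, and has latent value agreeing with $u$ on $S$. In particular, $t_u\ge0$ and $\sum_ut_u(y)\le1$.

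*An unbiased estimate.* Although $y$ is unobserved, (1) shows that $W_y[T_u]=t_u(y)$ for
$$T_u(x)=\sum_S\Big(\prod_{\ell\in S}h_{\ell,u_\ell}(x_\ell)\Big)\sum_{x':\ x'=x\text{ off }S}\varphi_{u,S}(x')\prod_{\ell\in S}W_\ell(x'_\ell\mid u_\ell).$$
To bound this statistic, let $\nu(u\mid x)=W_u(x)/\sum_{u'\in\operatorname{supp}\omega}W_{u'}(x)$. Then $\varphi_{u,S}(x')\le B\,\nu(u\mid x')\,\Pi(S\mid u,x')$.

Changing at most $s$ fields multiplies each $W_z$ by a factor in $[b^s,b^{-s}]$. It therefore multiplies $\nu$ and $a$ by at most $b^{-2s}$, and $\Pi$ by at most $b^{-2s^2}$. The inner sum in $T_u$ is an average, so
$$\sum_u|T_u(x)|\le\Gamma:=B\,b^{-3s-2s^2}.$$

*The selection.* Let $\hat t_u$ be the mean of $T_u$ over block 3. Put $\bar t_u=\sum_yw(y)t_u(y)$ and $c_u=(H/N)\,W_u[r_\omega(u\mid\cdot)]$. Define
$$\hat F(\omega,Z)=\sum_u\min\{\hat t_u,c_u\},\qquad F(\omega,Z)=\sum_u\min\{\bar t_u,c_u\}.$$
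The procedure chooses a candidate $\hat\omega$ that maximizes $\min_Z\hat F(\omega,Z)$.

*Uniform convergence.* We have $|U^+|\le K(p/b)^{q+q'}$, and there are at most $\{e(1+|U^+|/(2N))\}^{2N}$ challengers. The same bound holds for supports of candidates. Each support carries at most $\lceil H/\varepsilon\rceil^N$ dictionaries and $2^N$ sign vectors. So the logarithm of the number of triples consisting of a candidate, a challenger and a sign vector is $O(N\sqrt p\,\ln(ep))$.

Condition on the order of the records, on $Q$ and on $\mathcal L$. The records of block 3 remain independent. Write $\sum_u|\hat t_u-\bar t_u|$ as a maximum over sign vectors. Hoeffding's maximal inequality and (13) give
$$E\max_{\omega,Z}|\hat F-F|\le\Gamma\sqrt{\frac{O(N\sqrt p\,\ln(ep))}m}+E\|w^{(3)}-w\|_1\le2\varepsilon. \tag{19}$$

*One candidate withstands every challenger.* Let $\omega^\circ$ be the restriction of $\omega^*$ to $U$. Removing competitors only enlarges decision regions, so $r_{\omega^\circ}(u\mid x)\ge r_{\omega^*}(u\mid x)$ for $u\in U$.

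For any $Z$, we have $\min\{\bar t_u,c_u\}\ge\bar w(u)t_u(u)$. The test on $G$ removes at most
$$\sum_u\bar w(u)\,W_u\big[r_{\omega^\circ}(u\mid\cdot)\mathbf 1\{G>BW_u\}\big]\le\frac H{NB}\sum_xG(x)\le\varepsilon.$$
Since $W_u[r_{\omega^*}(u\mid\cdot)]\le g(u)$, equations (14) and (18) yield
$$E\min_ZF(\omega^\circ,Z)\ge\bar A-9\varepsilon. \tag{20}$$

*One challenger exposes every poor candidate.* Let $Z^\circ$ be the restriction of $Z^*$ to $U^+$. For any candidate $\omega$,
$$F(\omega,Z^\circ)\le\sum_u\min\{w(u)t_u(u),c_u\}+\sum_u\sum_{y\ne u}w(y)t_u(y).$$
The first sum is at most $\mathrm{val}(\omega)$. We split the second according to whether $y\in U^+$.

Each $y\in U^+$ occurs at least $Nw(y)$ times in $Z^\circ$, and the test on $G$ forces $\sum_jL_j\le B$. By Lemma 2, these $y$ contribute at most $\varepsilon/N$ for each $u$, and hence at most $\varepsilon$ in total.

Each $y\notin U^+$ has distance at least $q'$ from every $u\in U$. By (15), these $y$ contribute at most $\varepsilon+\eta$. Thus
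$$F(\omega,Z^\circ)\le\mathrm{val}(\omega)+2\varepsilon+\eta. \tag{21}$$

The choice of $\hat\omega$ gives $F(\hat\omega,Z^\circ)\ge\min_ZF(\omega^\circ,Z)-2\max|\hat F-F|$. Combining this with (19), (20), (21) and $E\eta\le2\varepsilon$ gives
$$E\,\mathrm{val}(\hat\omega)\ge\bar A-17\varepsilon.$$

### B.4 Linking the Records

The procedure labels record $i$ by $\psi_{\hat\omega}(\tilde X_i)$, using fresh perturbations. This uses at most $N$ labels. If $\hat\omega$ is empty, the labels are arbitrary.

For each distinct value $u$ in $Y$, choose one entity $j(u)$ with that value, and match the label $u$ to it. Given the order, the records outside the three blocks are independent of $\hat\omega$. The blocks contain at most $3\varepsilon n$ records, so
$$E[\mathrm{acc}]\ge\bar A-20\varepsilon-\sum_u\big(\bar w(u)-\pi_{j(u)}\big)_+. \tag{22}$$

If the entities are distinct, the last sum is zero and $\bar A\ge A(Y,\pi)-\sum_j(\pi_j-H/N)_+$. Rescaling $\varepsilon$ proves the first claim of Theorem 3.

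For Theorem 1(i), take $H=1$ and condition on $\Lambda$. The last sum in (22) and the difference $A(Y)-\bar A$ are each at most $\sum_j(1/N-\pi_j)_+$. Their total is at most $\sum_j|\pi_j-1/N|$, whose expectation is at most $k^{-1/2}\le\varepsilon$. Hence $E[\mathrm{acc}]\ge A(Y)-21\varepsilon$, and rescaling $\varepsilon$ proves the claim.

### B.5 Separated Populations

Now let $Y$ be $\delta$-separated, and allow constants to depend on $\delta$. We assume only that $m/N$ is a large multiple of $\sqrt p$. We may take $p$ larger than any constant, since for bounded $p$ the preceding result applies. Section B.1 is unchanged. The logarithm was used only in (17) and (19), and we modify these two steps.

*The list.* Take $q=p^{1/3}$. At most one entity has distance less than $\delta p/2$ from a given $z$. By (2), its value $u$ satisfies $W_u\{W_z\ge W_u\}\le e^{-\gamma d_H(u,z)}$. Applying (9) to the other entities, we may use
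$$f(d)=e^{-\gamma d}+(3/\varepsilon)e^{-c_0\Delta\delta p/2}$$
on the left side of (16). For large $p$ and $d\ge q$, that side is at most $\max\{e^{-\gamma d\kappa/2},e^{-c_0\Delta\delta p\kappa/4}\}$. The bound (17) becomes
$$\sum_{d\ge q}(p/b)^de^{-\gamma d\kappa/2}+b^{-p}e^{-c_0\Delta\delta p\kappa/4}\le\varepsilon,$$
which holds when $\kappa$ is a large multiple of $\sqrt p$. So (18) still holds.

*The selection.* Allow only candidates with $\delta$-separated support, which include $\omega^\circ$. Use no challengers, and choose $\hat\omega$ to maximize the block 3 mean of
$$T^\omega(x)=\sum_ur_\omega(u\mid x)\,\mathbf 1\{NQ(x)\le BW_u(x)\}\in[0,1].$$
Put $F(\omega)=\sum_yw(y)W_y[T^\omega]$. The logarithm of the number of candidates is $O(Nq\ln(ep))=O(N\sqrt p)$, so the analogue of (19) holds. The proof of (20) gives $EF(\omega^\circ)\ge\bar A-9\varepsilon$. By (15),
$$F(\omega)\le\sum_yw(y)\sum_{u:\,d_H(u,y)<q'}W_y[\rho_\omega(u\mid\cdot)]+\varepsilon+\eta.$$

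For large $p$ we have $2q'<\delta p$. The relation $d_H(u,y)<q'$ is then a partial matching between dictionary points and entities, and the double sum is the accuracy on fresh records under this matching. As in section B.4, $E[\mathrm{acc}]\ge\bar A-20\varepsilon$. The same comparisons of $\bar A$ with $A(Y)$ and $A(Y,\pi)$ prove Theorem 1(ii) and the last claim of Theorem 3. ∎
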